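# A Sharp Threshold for the Benefit of Nonmonotone Memory in a Projected Trust Region Algorithm with Large Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projected trust region algorithm of Qian, Fu and Zhu accepts steps by a nonmonotone ratio with memory $M$. It enlarges the radius, by a factor at most $\gamma_2$, only if the monotone ratio reaches $\eta$. For a large fixed penalty parameter $\rho$ and $q-2$ correction steps per trial, we count the iterations needed to leave a compact set of regular nonstationary points. We assume a feasible start, a suitably small initial radius, bounded projected model matrices and a nonvanishing curvature quantity. Every run then needs at least a constant times $(\rho/W)^{1/(q-1)}$ iterations, where
$$W=\min\{M+1,\ \rho^{1/q},\ 1/(1-\chi)_+\},\qquad \chi=(1-\eta)\gamma_2^q .$$
An explicit radius rule attains this order, provided that reduction by the factor $(1-\eta)^{1/q}$ is permitted. In this setting, memory can lower the exponent of $\rho$ if and only if $\chi\ge1$.

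**Key words:** trust region; nonmonotone technique; second order correction; penalty parameter; lower bound

## 1 Introduction

We consider trust region methods for the problem
$$\min\ f(x)\qquad\text{subject to } c(x)=0, \tag{1.1}$$
with smooth $f:R^n\to R$ and $c:R^n\to R^m$. Their steps are judged by the exact penalty function
$$\varphi(x)=f(x)+\rho h(x),\qquad h(x)=\|c(x)\|_1. \tag{1.2}$$
A tangential step of length $\Delta$ gains order $\Delta$ in $f$ and, on curved constraints, loses order $\rho\Delta^2$ in the penalty term. A large $\rho$ therefore makes a monotone method slow. This difficulty is well known in practice (see BYRD, NOCEDAL and WALTZ [2]).

There are two classical remedies. One is the second order correction (see FLETCHER [3]). The other is to let $\varphi$ increase, as in the watchdog technique [4] and the rule of GRIPPO, LAMPARIELLO and LUCIDI [5]. DENG, XIAO and ZHOU [6] and TOINT [7] carried nonmonotone rules over to trust regions, and PANIER and TITS [8] used one to avoid the Maratos effect near a solution.

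Away from a solution, gains from nonmonotonicity have been observed numerically [7, 9]. The complexity analyses of nonmonotone methods known to us, such as [10, 11], give upper bounds which at best recover the order of the monotone method. For monotone exact penalty methods, CARTIS, GOULD and TOINT [12] give upper bounds which grow with $\rho$.

QIAN, FU and ZHU [1] combine both remedies and state global and local superlinear convergence results. Three features of their algorithm matter here. The correction is made at every trial. The penalty parameter grows with the norm of the pseudoinverse of the Jacobian, so it can be large when the multipliers are not. Finally, there are two ratios: a nonmonotone one decides acceptance, and a monotone one controls the radius.

We determine how much the memory can achieve in this design. Let $r$ be the number of corrections per trial; the two versions in [1] have $r=0$ and $r=1$. Put
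$$q=r+2,\qquad \chi=(1-\eta)\gamma_2^q,\qquad W=\min\Big\{M+1,\ \rho^{1/q},\ \frac1{(1-\chi)_+}\Big\}, \tag{1.3}$$
where $1/0=\infty$. Let $N$ be the number of iterations needed to leave a compact set on which the Jacobian has full rank and the projected gradient is nonzero. Assume bounded projected model matrices, a feasible start, and an initial radius between $\rho^{-1/q}$ and a small constant. We prove the following, with $C$ independent of $\rho$, $M$ and of $\gamma_2$ in a bounded range.

* If a certain curvature quantity does not vanish, every run has $N\ge C^{-1}(\rho/W)^{1/(q-1)}$ (Theorem 3.4).
* If the radius may be reduced by the factor $(1-\eta)^{1/q}$ after an accepted step, an explicit rule using the full memory gives $N\le C(\rho/W)^{1/(q-1)}$. No curvature condition is needed (Theorem 4.4).

Under both conditions and with ample memory, the best possible order is thus $\rho^{1/(q-1)}$ for fixed $\chi<1$ and $\rho^{1/q}$ for $\chi\ge1$. We know of no earlier statement of this threshold, or of matching bounds in $\rho$, $M$, $\gamma_2$ for a method of this type.

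The mechanism is simple. When the penalty term dominates, the monotone ratio is close to $1-(\Delta_k/\Delta_{k-1})^q$. Each enlargement of the radius must therefore be preceded by a reduction by the factor $(1-\eta)^{1/q}$, and $\chi$ decides whether the pair is a gain or a loss.

Section 2 states the algorithm. Section 3 proves the lower bounds, and Section 4 proves the upper bounds and gives an example. No convergence result of [1] is used.

## 2 Algorithm

The norm $\|\cdot\|$ is Euclidean. Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_m]$, $Y=A(A^TA)^{-1}$ and $P=I-YA^T$. A subscript $k$ denotes evaluation at $x_k$. The vector with components $v^T\nabla^2c_i\,w$ is written $\nabla^2c[v,w]$.

A *trial* at $x_k$ with radius $\Delta$ and symmetric matrix $B_k$ computes a solution $d$ of
$$\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to } A_k^Td=0,\ \|d\|\le\Delta, \tag{2.1}$$
and the least norm solution $s$ of
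$$\min\ \|c_k+A_k^Ts\|\quad\text{subject to }\|s\|\le\Delta. \tag{2.2}$$
The trial point is $x^+=z_r$, where
$$z_0=x_k+d+s,\qquad z_{i+1}=z_i-Y_k\,[c(z_i)-c_k-A_k^Ts]. \tag{2.3}$$
For $r=1$ this is the correction (4.3) of [1]. The predicted reduction and the two ratios are
$$\mathrm{Pred}=-g_k^Td-\tfrac12d^TB_kd-g_k^Ts+\rho\{h(x_k)-\|c_k+A_k^Ts\|_1\},$$
$$\eta_k=\frac{\varphi(x_k)-\varphi(x^+)}{\mathrm{Pred}},\qquad \xi_k=\frac{R_k-\varphi(x^+)}{\mathrm{Pred}},\qquad R_k=\max_{0\le j\le m(k)}\varphi(x_{k-j}).$$
Here $0\le m(k)\le\min\{k,M\}$, and we also allow $M=\infty$.

**Algorithm**

Given $0<\mu<\eta<1$ and $0<\gamma_0\le\gamma_1<1<\gamma_2$.

Step 0: Choose $x_0$ and $T_0>0$. Set $k=0$.

Step 1: Choose $B_k$ and set $\Delta=T_k$.

Step 2: Make a trial with radius $\Delta$. If $\xi_k<\mu$, replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and repeat this step.

Step 3: Set $x_{k+1}=x^+$ and $\Delta_k=\Delta$. Choose $T_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ if $\eta_k\ge\eta$, and $T_{k+1}\in[\gamma_1\Delta_k,\Delta_k)$ otherwise. Increase $k$ and go to Step 1.

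Thus $T_k$ is the first radius tried in iteration $k$, and $\Delta_k$ is the accepted one. A trial is *very successful* if $\eta_k\ge\eta$. An iteration is very successful if its accepted trial is.

We keep $\rho$ fixed. The update (2.1) of [1] leaves $\rho$ unchanged as long as
$$\rho\ge\max\{\|Y_k^Tg_k\|_\infty,\ (\|g_k\|+\tau)\|Y_k\|\}+\tau, \tag{2.4}$$
where $\tau>0$ is a constant. On the sets considered below, this holds for all large $\rho$. Example 4.6 shows how the update itself produces a large $\rho$.

## 3 Lower bounds

**Assumption 1** $X$ is compact and $x_0$ lies in its interior. The functions $f$ and $c$ have Lipschitz continuous second derivatives near $X$. On $X$, the matrix $A$ has full column rank and $Pg\ne0$. Moreover $\|P_kB_kP_k\|\le b$ whenever $x_k\in X$.

**Assumption 2** $\rho^{-1/q}\le T_0\le\delta_0$ and $h(x_0)\le T_0^q$, where $\delta_0\in(0,1]$ is a sufficiently small constant.

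Constants, including $\delta_0$ and those in $O(\cdot)$, may depend on $f,c,X,b,r,\mu,\eta,\gamma_0,\gamma_1$, on an upper bound $\bar\gamma$ for $\gamma_2$, and on a positive lower bound for $\mathrm{dist}(x_0,\partial X)$. They never depend on $\rho,M,T_0$ or $k$, and they depend on $\gamma_2$ only where we say so. The letter $C$ denotes such a constant and may change from line to line.

Define
$$N=\inf\{k:\ x_k\notin X\}.$$
If $X$ is a small ball about $x_0$, a lower bound on $N$ also bounds the time needed to approach any solution. If the iterates stay in a compact set $\Omega$ and $X=\{x\in\Omega:\|Pg\|\ge\varepsilon_0\}$, then $N$ is the time needed to reach the fixed tolerance $\varepsilon_0$.

On $X$ put
$$a=\|Pg\|,\quad u=-Pg/a,\quad e_0=\tfrac12\nabla^2c[u,u],\quad e_{i+1}=-\nabla^2c[u,Ye_i],\quad K=\|e_r\|_1. \tag{3.1}$$
These functions are Lipschitz continuous on $X$. The next assumption is needed only for the lower bounds.

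**Assumption 3** $K>0$ on $X$.

It holds on a small ball about $x_0$ whenever $e_r(x_0)\neq0$. We also write
$$a_*=\min_Xa,\qquad \bar K=1+\max_XK,\qquad \Lambda=\frac{\bar K}{(1-\eta)\gamma_0^q},\qquad \theta=(1-\eta)^{1/q},$$
$$H_k=\rho h(x_k),\qquad y_k=\rho\Delta_k^{q-1}.$$

**Lemma 3.1** Let Assumption 1 hold. There is a constant $\delta\in(0,1]$ such that every trial at a point $x\in X$ with $\Delta\le\delta$ and $h(x)\le\Lambda\Delta^q$ satisfies
$$\|x^+-x\|\le2\Delta,\qquad \tfrac12a(x)\Delta\le f(x)-f(x^+)\le2a(x)\Delta,\qquad \mathrm{Pred}>\rho h(x), \tag{3.2}$$
$$h(x^+)=K(x)\Delta^q+O(\Delta^{q+1}),\qquad h(x^+)\le\bar K\Delta^q, \tag{3.3}$$
$$f(x)-f(x^+)-\eta(\mathrm{Pred}-\rho h(x))=(1-\eta)\tilde a\Delta\quad\text{for some }\tilde a\in[\tfrac34a(x),\,2a(x)]. \tag{3.4}$$
The trial is very successful if and only if
$$\rho h(x^+)\le(1-\eta)(\rho h(x)+\tilde a\Delta). \tag{3.5}$$
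Under Assumption 3 we may also require $h(x^+)\ge\frac12\Delta^q\min_XK$.

**Proof** Quantities without an argument are evaluated at $x$. Since $\|Yc\|=O(\Delta^q)$ and $q\ge2$, for small $\delta$ the solution of (2.2) is $s=-Yc=O(\Delta^2)$. Hence $c+A^Ts=0$.

The optimality conditions of (2.1) give $(PBP+\nu I)d=au$, with $\nu\ge0$ and $\nu(\Delta-\|d\|)=0$. If $b\delta\le a_*/2$, then $\nu=0$ is impossible. So $\|d\|=\Delta$ and $\nu d=au+O(\Delta)$, which gives $d=\Delta u+O(\Delta^2)$.

We claim that for $0\le i\le r$,
$$z_i-x=\Delta u+O(\Delta^2),\qquad c(z_i)=e_i\Delta^{i+2}+O(\Delta^{i+3}).$$
For $i=0$ this is Taylor's formula, because $c+A^T(d+s)=0$. Suppose it holds for $i$, and let $v=z_{i+1}-z_i=-Yc(z_i)=O(\Delta^{i+2})$. As $c(z_i)+A^Tv=0$,
$$c(z_{i+1})=\int_0^1[A(z_i+tv)-A]^Tv\,dt=\Delta\,\nabla^2c[u,v]+O(\Delta^2\|v\|).$$
This proves the claim for $i+1$.

The case $i=r$ gives (3.3), the bound on $\|x^+-x\|$ and the last assertion, for small $\delta$. Since $g^Tu=-a$, we also have
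$$f(x)-f(x^+)=a\Delta+O(\Delta^2),\qquad \mathrm{Pred}-\rho h(x)=a\Delta+O(\Delta^2).$$
Neither remainder involves $\rho$, so (3.2) and (3.4) follow for small $\delta$. Finally, (3.4) gives
$$\varphi(x)-\varphi(x^+)-\eta\,\mathrm{Pred}=(1-\eta)(\rho h(x)+\tilde a\Delta)-\rho h(x^+),$$
which proves (3.5). □

From now on $\delta_0\le\delta$.

**Lemma 3.2** Let Assumptions 1 and 2 hold. There is a constant $y_*\in(0,1]$ with the following property. If $k<N$ and $T_0,\dots,T_k\le\delta$, then every trial of iteration $k$ satisfies
$$h(x_k)\le\Lambda\Delta^q,\qquad \rho\Delta^{q-1}\ge y_*, \tag{3.6}$$
the iteration ends after finitely many trials, and $\sum_{i\le k}\Delta_i\le C$. If also $k\ge1$, then
$$h(x_k)=K(x_k)\Delta_{k-1}^q+O(\Delta_{k-1}^{q+1}). \tag{3.7}$$
If $T_k\le\delta$ for all $k<N$, then $N\le C\rho^{1/(q-1)}$.

**Proof** Let $y_*=\min\{1,\ \gamma_0^{q-1}(1-\eta)a_*/(2\bar K)\}$. We use induction over the trials. The first trial satisfies (3.6) by Assumption 2.

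Consider a trial satisfying (3.6). Then $\mathrm{Pred}>0$, so $\xi_k\ge\eta_k$. If the trial is very successful, it is therefore accepted and the radius is not reduced. Otherwise (3.3) and (3.5) give
$$\rho\bar K\Delta^q>(1-\eta)(\rho h(x_k)+\tfrac12a_*\Delta). \tag{3.8}$$
The next radius $\Delta'$ is always at least $\gamma_0\Delta$. So the second inequality of (3.6) persists in both cases. After a rejection, the first one follows from (3.8). After an acceptance, it follows from $h(x_{k+1})\le\bar K\Delta^q\le\Lambda\Delta'^q$.

The lower bound on the radius excludes infinitely many rejections. By (3.2),
$$\tfrac12a_*\sum_{i\le k}\Delta_i\le f(x_0)-f(x_{k+1})\le \max_Xf-\min_Xf+2\max_Xa .$$
Together with (3.6), this also bounds $N$. Formula (3.7) follows from (3.3), because $K$ is Lipschitz continuous and $\|x_k-x_{k-1}\|\le2\Delta_{k-1}$. □

This proof applies to any acceptance test which accepts every very successful trial. It also applies to any version of Step 3 which has $T_{k+1}\ge\gamma_0\Delta_k$ and does not reduce the radius after a very successful iteration.

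**Lemma 3.3** Let Assumptions 1–3 hold, let $1\le k<N$, and let $T_0,\dots,T_k\le\delta$. If iteration $k$ is very successful, then
$$\Delta_k^q\le(1-\eta)\Delta_{k-1}^q+C\big(\Delta_k^{q+1}+\Delta_{k-1}^{q+1}+\Delta_k/\rho\big). \tag{3.9}$$
Consequently, for each $\theta'>\theta$ there are constants $\delta'\in(0,\delta]$ and $y'$, depending also on $\theta'$, such that for such an iteration
$$\Delta_{k-1},\Delta_k\le\delta'\ \text{ and }\ y_k\ge y'\quad\Longrightarrow\quad\Delta_k\le\theta'\Delta_{k-1}. \tag{3.10}$$

**Proof** Insert (3.3) and (3.7) into (3.5) and divide by $\rho K(x_k)$. This gives (3.9). Rewriting it as
$$(1-C\Delta_k-C/y_k)\Delta_k^q\le(\theta^q+C\Delta_{k-1})\Delta_{k-1}^q$$
gives (3.10). □

**Theorem 3.4** Let Assumptions 1–3 hold and let $c(x_0)=0$. For all choices of the radii, of $B_k$ and of $m(k)$ permitted above,
$$C^{-1}(\rho/W)^{1/(q-1)}\le N\le C\rho^{1/(q-1)}. \tag{3.11}$$

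**Proof** We first check by induction that $T_k\le\delta$ for all $k<N$. Suppose this holds up to $k$. Every accepted step so far has $\varphi(x_{i+1})\le R_i$, so $\varphi(x_{k+1})\le\varphi(x_0)=f(x_0)$. Thus $H_{k+1}\le f(x_0)-f(x_{k+1})\le C$, and the last assertion of Lemma 3.1 gives
$$\rho\Delta_k^q\le C. \tag{3.12}$$
Hence $T_{k+1}\le\bar\gamma\Delta_k\le C\rho^{-1/q}\le C\delta_0\le\delta$ for small $\delta_0$. Lemma 3.2 now gives the upper bound in (3.11).

For $k=0$ the same argument gives $H_1\le f(x_0)-f(x_1)\le C\Delta_0$, and so
$$y_0\le C. \tag{3.13}$$

Let $D=\max_{k<N}\Delta_k$ and $y=\rho D^{q-1}$. We bound $y$ by each of the three terms of $W$.

(1) By (3.12), $y=\rho^{1/q}(\rho D^q)^{(q-1)/q}\le C\rho^{1/q}$.

(2) Let $M<\infty$, and let $H_{k+1}$ be the largest of $H_1,\dots,H_N$. Then $H_{k+1}\ge C^{-1}\rho D^q$. If $k=0$, then $H_1\le CD$ gives $y\le C$.

If $k\ge1$, then $\Delta_k\le\bar\gamma\Delta_{k-1}$ and Lemma 3.1 give $H_{k+1}\le CH_k$. Write $R_k=\varphi(x_l)$ with $k-M\le l\le k$. Since $H_l\le H_{k+1}$, the acceptance test and (3.2) give
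$$\mu H_k\le\mu\,\mathrm{Pred}\le\varphi(x_l)-\varphi(x_{k+1})\le f(x_l)-f(x_{k+1})\le C(M+1)D.$$
In both cases $y\le C(M+1)$.

(3) Let $\chi<1$, and let $j$ be the first index with $\Delta_j=D$. If $j\le1$, then $y\le C$ by (3.13). Otherwise $\Delta_j>\Delta_{j-1}$, so iteration $j-1\ge1$ is very successful. By (3.12), $D^{q+1}\le CD/\rho$. Therefore (3.9) yields
$$D^q\le\gamma_2^q\Delta_{j-1}^q\le\chi D^q+CD/\rho .$$
In both cases $y\le C/(1-\chi)$.

Thus $y\le CW$, that is, $D\le C(W/\rho)^{1/(q-1)}$. The lower bound follows from $\mathrm{dist}(x_0,\partial X)\le\|x_N-x_0\|\le2ND$. □

For fixed $\chi<1$, every run covered by Theorem 3.4 has $N$ of exact order $\rho^{1/(q-1)}$, even with $M=\infty$. The next theorem shows that a more permissive acceptance test does not help either, if the reductions in Step 3 are by a definite factor. It also allows the slightly infeasible starting points of Assumption 2.

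**Theorem 3.5** Fix $\gamma_2$ with $\chi<1$, and fix $\beta\in[\gamma_1,1)$. Replace the test in Step 2 by any test which accepts every very successful trial. Suppose that $T_{k+1}\le\beta\Delta_k$ whenever iteration $k$ is not very successful. Under Assumptions 1–3,
$$C^{-1}\rho^{1/(q-1)}\le N\le C\rho^{1/(q-1)},$$
where $C$ and $\delta_0$ depend also on $\gamma_2$ and $\beta$.

**Proof** Since $\theta\gamma_2=\chi^{1/q}<1$, we can choose $\omega$ with $\max\{\beta,\theta\gamma_2\}<\omega<1$. Take $\delta',y'$ from (3.10) for $\theta'=\omega/\gamma_2$, and put $\Delta_*=\gamma_2(y'/\rho)^{1/(q-1)}$. As $\rho\ge\delta_0^{-q}$, both $\Delta_*$ and $\gamma_2\delta_0$ are at most $\delta'$ for small $\delta_0$.

Let $1\le k<N$ and $T_0,\dots,T_k\le\delta'$. If iteration $k$ is not very successful, then $T_{k+1}\le\omega T_k$. If it is very successful and $y_k<y'$, then $T_{k+1}\le\Delta_*$. In the remaining case (3.10) gives $T_{k+1}\le\omega T_{k-1}$. Since $T_0,T_1\le\gamma_2\delta_0$, induction yields
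$$T_k\le\max\{\gamma_2\delta_0\,\omega^{\lfloor k/2\rfloor},\ \Delta_*\}\le\delta'\qquad(k<N).$$
Lemma 3.2 gives the upper bound. Moreover,
$$\mathrm{dist}(x_0,\partial X)\le2\sum_{k<N}\Delta_k\le\frac{4\gamma_2\delta_0}{1-\omega}+2N\Delta_*,$$
which gives the lower bound for small $\delta_0$. □

The familiar rule of doubling or halving the radius gains no order from memory, whatever the value of $\chi$.

**Corollary 3.6** In Theorem 3.4, suppose that $T_{k+1}=\gamma_2\Delta_k$ after very successful iterations and $T_{k+1}\le\Delta_k/\gamma_2$ after the others. Then $N\ge C^{-1}\rho^{1/(q-1)}$ for every $M$.

**Proof** Use (3.10) with $\theta'=1$. By (3.12) all accepted radii are at most $\delta'$ for small $\delta_0$, and by (3.13) we may take $y'\ge y_0$. Put $\Delta_*=\bar\gamma(y'/\rho)^{1/(q-1)}$, so that $\Delta_0,T_1\le\Delta_*$.

Suppose $T_1,\dots,T_k\le\Delta_*$ with $k<N$. Then $T_{k+1}\le\Delta_*$ is immediate unless iteration $k$ is very successful and $y_k\ge y'$. In that case $\Delta_k\le\Delta_{k-1}$. If iteration $k-1$ was very successful, then $T_{k+1}\le\gamma_2\Delta_{k-1}=T_k$. If not, then $T_{k+1}\le\gamma_2T_k\le\Delta_{k-1}$.

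So $\Delta_k\le\Delta_*$ for all $k<N$, and $\mathrm{dist}(x_0,\partial X)\le2N\Delta_*$. □

## 4 Upper bounds

We now show that the lower bound of Theorem 3.4 is attained, including in the critical case $\chi=1$. Assumption 3 is not needed.

**Assumption 4** $\gamma_1\le\theta$, $m(k)=\min\{k,M\}$, and Step 3 uses
$$T_{k+1}=\begin{cases}\min\{\gamma_2\Delta_k,\ T_0\},&\eta_k\ge\eta,\\ t_k\Delta_k,&\eta_k<\eta,\end{cases}\qquad t_k=\theta\Big(1+\min\Big\{\eta,\ \frac{\theta\,a(x_k)\Delta_k}{2H_{k+1}}\Big\}\Big)^{1/q}. \tag{4.1}$$

Rule (4.1) uses only quantities available to the algorithm. By (3.5), $H_{k+1}>0$ in its second case. Since $\gamma_1\le\theta\le t_k\le(1-\eta^2)^{1/q}<1$ and no radius exceeds $T_0$, the rule is a permitted choice in Step 3. The reductions in Step 2 remain arbitrary.

In the next three lemmas, Assumptions 1, 2 and 4 hold. All radii are at most $\delta_0$, so Lemmas 3.1 and 3.2 apply to every trial before $x_N$ is reached. From $H_{k+1}\le\bar Ky_k\Delta_k$ and $y_k\ge y_*$ we get
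$$t_k^q\ge(1-\eta)(1+\kappa_0/y_k),\qquad \kappa_0=\min\{\eta y_*,\ \theta a_*/(2\bar K)\}. \tag{4.2}$$

**Lemma 4.1** Let $L_k=\sum_{i=k-m(k)}^{k-1}\Delta_i$ and $\kappa_1=(1-\eta)a_*/(2\bar K)$. A trial of iteration $k<N$ with $\rho\Delta^q\le\kappa_1L_k$ has $\xi_k\ge\eta$, and hence is accepted.

**Proof** Both $\varphi(x_k)$ and $f(x_{k-m(k)})$ are at most $R_k$. So by (3.2),
$$R_k\ge\eta\varphi(x_k)+(1-\eta)f(x_{k-m(k)})\ge f(x_k)+\eta H_k+\tfrac12(1-\eta)a_*L_k.$$
With (3.3) and (3.4) this gives
$$R_k-\varphi(x^+)-\eta\,\mathrm{Pred}\ge\tfrac12(1-\eta)a_*L_k-\rho\bar K\Delta^q\ge0.\qquad□$$

**Lemma 4.2** There is a constant $\kappa_2\in(0,1]$ with the following property. If $k+1<N$, iteration $k$ is not very successful and $\rho\Delta_k^q\le\kappa_2$, then the first trial of iteration $k+1$ is very successful.

**Proof** This trial has radius $\Delta=t_k\Delta_k$. By (3.3) and (3.7),
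$$h(x^+)=t_k^qh(x_{k+1})+O(\Delta_k^{q+1}).$$
Hence (4.1) gives
$$\rho h(x^+)\le(1-\eta)\big(H_{k+1}+\tfrac12\theta a(x_k)\Delta_k\big)+C\kappa_2\Delta_k.$$
For small $\delta_0$ we have $a(x_{k+1})\ge\frac89a(x_k)$, so $\tilde a\Delta\ge\frac23\theta a(x_k)\Delta_k$. Therefore (3.5) holds if $C\kappa_2\le(1-\eta)\theta a_*/6$. □

**Lemma 4.3** Let $w_k=\min\{k+1,W\}$. There is a constant $\varepsilon>0$ such that $y_k\ge\varepsilon w_k$ for all $k<N$.

**Proof** Put $\kappa_3=\kappa_0\gamma_0^{2q}$ and
$$\varepsilon=\min\{y_*/8,\ \kappa_1\gamma_0^{2q}/8,\ \kappa_2\gamma_0^{2q},\ \kappa_3/10\}.$$
Suppose that $k<N$ is the first index with $y_k<\varepsilon w_k$. Since $y_k\ge y_*$, we have $w_k>8$, and in particular $k\ge8$.

(1) *Iterations $k-1$ and $k$ contain no rejection.* Let $j\in\{k-1,k\}$ and $\ell=\lceil w_k/4\rceil$. Then $m(j)\ge w_k-2\ge\ell$. Each index $i$ with $j-\ell\le i<j$ has $w_i\ge w_k-\ell-1\ge w_k/2$. By the minimality of $k$, it therefore has $y_i\ge\varepsilon w_k/2>y_k/2$, and so $\Delta_i\ge\Delta_k/2$. Consequently $L_j\ge w_k\Delta_k/8$.

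Every radius $\Delta\le\Delta_k/\gamma_0^2$ now satisfies
$$\rho\Delta^q\le\gamma_0^{-2q}y_k\Delta_k\le\gamma_0^{-2q}\varepsilon w_k\Delta_k\le\kappa_1L_j .$$
By Lemma 4.1, a trial of iteration $j$ with such a radius has $\xi_j\ge\eta$.

The last rejected radius of iteration $k$ would be at most $\Delta_k/\gamma_0$, so there is none. Thus $\Delta_k=T_k$ and $\Delta_{k-1}\le\Delta_k/\gamma_0$. The last rejected radius of iteration $k-1$ would then be at most $\Delta_k/\gamma_0^2$, so again there is none. Thus $\Delta_{k-1}=T_{k-1}$ and $\Delta_{k-2}\le\Delta_k/\gamma_0^2$.

(2) *One of the last two updates multiplies the radius by $\gamma_2$.* Since $y_k<\varepsilon\rho^{1/q}$, we have $\rho\Delta_k^q<\varepsilon^{q/(q-1)}\le\varepsilon$. Hence $\rho\Delta_i^q<\kappa_2\le1$ for $i=k-2,k-1,k$. These radii are below $\rho^{-1/q}\le T_0$, so the cap in (4.1) is inactive for $T_{k-1}$ and $T_k$. By Lemma 4.2, at least one of the iterations $k-2$ and $k-1$ is very successful.

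(3) *Contradiction.* The other update multiplies the radius by $\gamma_2$ or by some $t_i$ with $i\in\{k-2,k-1\}$. In either case the $q$-th power of its factor is at least $(1-\eta)(1+\kappa_3/y_k)$. For $t_i$ this follows from (4.2) and $y_i\le\gamma_0^{-2q}y_k$. For $\gamma_2$ it follows from $\kappa_3/y_k\le\eta$.

By (1.3), $\chi\ge1-1/W\ge1-1/w_k\ge1-\varepsilon/y_k$. Therefore
$$\Big(\frac{\Delta_k}{\Delta_{k-2}}\Big)^q\ge\chi\Big(1+\frac{\kappa_3}{y_k}\Big)\ge1+\frac{\kappa_3-2\varepsilon}{y_k}\ge1+\zeta,\qquad \zeta=\frac{8\varepsilon}{y_k}\le1.$$
Since $(q-1)/q\ge1/2$ and $(1+\zeta)^{-1/2}\le1-\zeta/4$ on $[0,1]$, we obtain
$$y_{k-2}\le y_k(1-\zeta/4)=y_k-2\varepsilon<\varepsilon(w_k-2)\le\varepsilon w_{k-2}.$$
This contradicts the minimality of $k$. □

**Theorem 4.4** Under Assumptions 1, 2 and 4,
$$N\le C(\rho/W)^{1/(q-1)}. \tag{4.3}$$
The same bound holds for the total number of trials made before $x_N$ is reached.

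**Proof** By Lemma 4.3, $\Delta_k\ge(\varepsilon W/\rho)^{1/(q-1)}$ for $W-1\le k<N$. Since $\sum_{k<N}\Delta_k\le C$,
$$N\le W+C(\rho/W)^{1/(q-1)}.$$
Also $W^q\le\rho$ implies $W\le\rho^{1/q}\le(\rho/W)^{1/(q-1)}$. This proves (4.3).

If $J$ trials are rejected, then $(y_*/\rho)^{1/(q-1)}\le\Delta_{N-1}\le\bar\gamma^N\gamma_1^J$. So $J\le C(N+\log\rho)$, and $\log\rho\le q\rho^{1/q}$ completes the proof. □

The threshold comes from the use of two different ratios. It disappears when the nonmonotone ratio also controls the radius.

**Theorem 4.5** Fix any $\gamma_2>1$ and let $m(k)=\min\{k,M\}$. In Step 3 take $T_{k+1}=\min\{\gamma_2\Delta_k,T_0\}$ if $\xi_k\ge\eta$, and $T_{k+1}\in[\gamma_1\Delta_k,\Delta_k)$ otherwise. Under Assumptions 1 and 2, the conclusions of Theorem 4.4 hold with $W$ replaced by $W'=\min\{M+1,\rho^{1/q}\}$ and with $C$ depending also on $\gamma_2$. If Assumption 3 holds and $c(x_0)=0$, this order is exact.

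**Proof** Since $\xi_k\ge\eta_k$, Lemma 3.2 remains valid, and so does Lemma 4.1. Repeat the proof of Lemma 4.3 with $W'$ and
$$\varepsilon=\min\{y_*/8,\ \kappa_1\gamma_0^{2q}/8,\ \gamma_0^{2q},\ (1-1/\gamma_2)y_*\}.$$
Part (1) is unchanged. It shows that $\Delta_k=T_k$ and that the accepted trial of iteration $k-1$ has $\xi_{k-1}\ge\eta$. The cap is inactive as in part (2). Hence $\Delta_k=\gamma_2\Delta_{k-1}$, and
$$y_{k-1}\le y_k/\gamma_2\le y_k-\varepsilon<\varepsilon w_{k-1},$$
a contradiction. The proof of Theorem 4.4 now applies.

For the lower bound, the proof of Theorem 3.4 applies with part (3) omitted. □

**Example 4.6** For $0<\sigma\le1$ consider
$$\min\ x^{(1)}+x^{(2)}\qquad\text{subject to }\ x^{(1)}x^{(2)}-1=0,\quad\sigma x^{(3)}=0,$$
starting from $(2,\frac12,0)$. For every $\sigma$, the local solution $(1,1,0)$ has multipliers $(1,0)$ and satisfies the second order sufficient conditions.

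All steps have third component zero. So a run is also a run on the planar problem without the second constraint, which does not involve $\sigma$. Let $X$ be the closed disc of radius $\frac14$ about $(2,\frac12)$. On $X$ we have $x^{(1)}>x^{(2)}>0$ and $\|x\|>1$, and (3.1) gives
$$a=\frac{x^{(1)}-x^{(2)}}{\|x\|}>0,\qquad K=\frac{x^{(1)}x^{(2)}}{\|x\|^2}\left(\frac{(x^{(1)})^2-(x^{(2)})^2}{\|x\|^3}\right)^r>0.$$

For the problem in three variables, $\|g\|=\sqrt2$, $\|Y\|=1/\sigma$ and $\|Y^Tg\|_\infty\le\sqrt2$ on $X\times\{0\}$. Take $\alpha=1$ in the update (2.1) of [1], and any fixed initial penalty parameter. For small $\sigma$ the update sets
$$\rho=(\sqrt2+\tau)/\sigma+\tau$$
at the first iteration. By (2.4), it keeps this value while the iterates remain in $X$.

Now take bounded $B_k$, a small fixed $T_0$, $\gamma_1\le\frac12$, $\gamma_2=2$ and $M\ge\sigma^{-1/2}$. Theorems 3.4 and 4.4 give the following exact orders of $N$ as $\sigma\to0$.

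| Version of the algorithm in [1] | $\chi<1$: every run | $\chi\ge1$: the best run |
|---|---|---|
| without correction | $\sigma^{-1}$, for $\eta>3/4$ | $\sigma^{-1/2}$, for $\eta\le3/4$ |
| with correction | $\sigma^{-1/2}$, for $\eta>7/8$ | $\sigma^{-1/3}$, for $\eta\le7/8$ |

With $M=0$, or with the rule of Corollary 3.6, the orders in the middle column hold for every $\eta$.

We have determined how far memory, corrections and the choice of radii can reduce the cost of a large penalty parameter in the algorithm of [1], under the assumptions stated above. The constants depend on $\min_X\|Pg\|$, so the results concern a fixed tolerance and do not describe the final local phase. We have not treated large initial radii or starting points far from the feasible set, and we have not shown that the lower bound is attained when $\gamma_1>(1-\eta)^{1/q}$.

## References

[1] QIAN C Q, FU J, ZHU D T. Projected quasi-Newton algorithm with nonmonotone trust region for equality constrained optimization problems[J]. Journal of Shanghai Teachers University (Natural Sciences), 2002, 31(1): 24-30.

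[2] BYRD R H, NOCEDAL J, WALTZ R A. Steering exact penalty methods for nonlinear programming[J]. Optim Methods Softw, 2008, 23: 197-213.

[3] FLETCHER R. Second order corrections for non-differentiable optimization[A]. Numerical Analysis, Lecture Notes in Mathematics 912[C]. Springer, 1982: 85-114.

[4] CHAMBERLAIN R M, POWELL M J D, LEMARÉCHAL C, PEDERSEN H C. The watchdog technique for forcing convergence in algorithms for constrained optimization[J]. Math Prog Study, 1982, 16: 1-17.

[5] GRIPPO L, LAMPARIELLO F, LUCIDI S. A nonmonotone line search technique for Newton's method[J]. SIAM J Numer Anal, 1986, 23: 707-716.

[6] DENG N Y, XIAO Y, ZHOU F J. Nonmonotonic trust region algorithm[J]. J Optim Theory Appl, 1993, 76: 259-285.

[7] TOINT PH L. Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints[J]. Math Prog, 1997, 77: 69-94.

[8] PANIER E R, TITS A L. Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems[J]. SIAM J Numer Anal, 1991, 28: 1183-1195.

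[9] AHOOKHOSH M, GHADERI S. Two globally convergent nonmonotone trust-region methods for unconstrained optimization. arXiv:1501.02011, 2015.

[10] CARTIS C, SAMPAIO PH R, TOINT PH L. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization[J]. Optimization, 2015, 64: 1349-1361.

[11] GRAPIGLIA G N, SACHS E W. A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072, 2019.

[12] CARTIS C, GOULD N I M, TOINT PH L. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming[J]. SIAM J Optim, 2011, 21: 1721-1739.
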